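# The Cost of Replicable Learning Is Linear in the Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study replicable learning of a finite class $H$: two runs on independent samples, sharing their random bits, must return the same $\alpha$-optimal hypothesis with probability $1-\rho$. The best general sample bound is $\tilde{O}(\log^2|H|/(\alpha^2\rho^2))$. We propose two algorithms whose cost is essentially linear in $\log|H|$: Density-Normalized Exponential Weights (`DN-EW`) and Optimistically Perturbed Exponential Weights (`OP-EW`). We prove that `DN-EW` needs $\tilde O\big(v^2/(\alpha^2\rho^2)+v\log|H|/(\alpha\rho^2)\big)$ samples, where $v$ is the VC dimension. The first term is necessary for every class. Hence the VC dimension determines the replicable sample complexity, up to logarithmic factors, once $\alpha\le v/\log|H|$. For `OP-EW`, we prove a bound of $O(d\log|H|/(\alpha^2\rho^2))$ when the sequential Rademacher complexity over $T$ rounds is at most $\sqrt{dT}$. For an arbitrary family of $k$-subsets of $N$ items, this gives $O(k\log^2(eN/k)/(\alpha^2\rho^2))$ samples, which is minimax optimal up to a constant.

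## 1. Introduction

**Table 1.** Sample complexity of replicable agnostic learning at constant confidence. Here $\Lambda=\log(eN/k)$, and $\tilde O$ hides logarithmic factors, including $\log\log|H|$.

| | Class | Samples |
|---|---|---|
| Bun et al. (2023) | Finite | $\tilde O(\log^2\lvert H\rvert/(\alpha^2\rho^2))$ |
| `DN-EW` (**this work**) | Finite, VC dimension $v$ | $\tilde O(v^2/(\alpha^2\rho^2)+v\log\lvert H\rvert/(\alpha\rho^2))$ |
| Lower bound (Theorem 3) | Every class of VC dimension $v$ | $\Omega(v^2/(\alpha^2\rho^2))$ |
| Bun et al. (2023); Hopkins et al. (2024) | Any family of $k$-sets | $\tilde O(\min\{k^2\Lambda^2,N\}/(\alpha^2\rho^2))$ |
| `OP-EW` (**this work**) | Any family of $k$-sets | $O(k\Lambda^2/(\alpha^2\rho^2))$ |
| Lower bound (Theorem 3) | All $k$-sets, $N\ge 2k$ | $\Omega(k\Lambda^2/(\alpha^2\rho^2))$ |

We consider statistical learning under the requirement of replicability (Impagliazzo et al., 2022). A learner receives independent examples and must return a hypothesis of nearly optimal loss. If it is run again with fresh examples and the same random seed, it must return exactly the same hypothesis with high probability. This lets one party verify another's classifier, committee or route without seeing the original data.

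Replicability is expensive. Bun et al. (2023) learn any finite class with $\tilde O(\log^2|H|/(\alpha^2\rho^2))$ examples, and they prove a lower bound that is nearly quadratic in the VC dimension $v$. The two bounds meet only when $v$ is comparable to $\log|H|$. For halfspaces on the Boolean cube of dimension $D$, for instance, $v=D+1$ and $\log|H|=\Theta(D^2)$, which leaves a gap between $D^2$ and $D^4$.

A second route converts a differentially private learner into a replicable one, at a quadratic cost (Bun et al., 2023). With the nearly linear private learner of Moran & Yan (2026), this gives a bound that is nearly quadratic in the Littlestone dimension. However, that dimension can be of order $\log|H|$ even when $v=1$, and it is $\Theta(D^2)$ for the halfspaces above (Maass & Turán, 1994). To our knowledge, it has remained open which parameter governs the leading term of the sample complexity.

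A similar gap appears in combinatorial selection, where each example assigns losses to $N$ items and the learner chooses a feasible set of $k$ items. If every $k$-set is feasible, the items can be chosen one at a time, and composition gives a cost nearly linear in $k$. Under general constraints, early choices restrict later ones and this argument fails. The available methods treat the feasible sets as unrelated candidates, at cost $k^2$, or estimate all item means, at cost $N$ (Hopkins et al., 2024).

Both gaps have the same cause. Exponential weights (McSherry & Talwar, 2007) need an inverse temperature of order $\log|H|/\alpha$ to overcome the number of poor hypotheses. This amplifies the sampling error by the same factor. Yet many hypotheses can share one sampling error only if they are statistically alike. Our algorithms limit the advantage that such a group gets from its size or from its shared error.

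We make the following contributions:

- We propose `DN-EW`, which divides the weight of each hypothesis by a soft count of its neighbors. The coefficient of $1/\alpha^2$ in its sample complexity is $\tilde O(v^2/\rho^2)$. In the realizable case it needs $\tilde O(v\log|H|/(\alpha\rho^2))$ examples.
- We propose `OP-EW`, which replaces one factor of $\log|H|$ by the online complexity of the losses. It shows that no family of $k$-sets is harder, up to a constant, than the family of all $k$-sets when $N\ge 2k$.
- We prove lower bounds with no logarithmic loss. They match `DN-EW` up to logarithmic factors for every finite class at high accuracy, and they match `OP-EW` up to a constant for combinatorial selection.

## 2. Problem Setting

### 2.1 Notations

Logarithms are natural. For distributions $p,q$ on a finite set, $\mathrm{KL}(p\|q)$ is the relative entropy and $\mathrm J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. For a vector $F$, $\max F$ is its largest entry. The letters $C$ and $c$ denote positive absolute constants.

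### 2.2 Replicable Learning

Let $H$ be a finite set with $|H|\ge2$. Each example $z$ has a known loss vector $\ell_z\in[0,1]^H$. For a distribution $Q$ over examples, define

$$L_Q(h)=\mathbb E_{z\sim Q}\,\ell_z(h),\qquad L_Q^*=\min_h L_Q(h),\qquad \mathrm{gap}_Q(h)=L_Q(h)-L_Q^*,$$

$$D_Q(h,g)=\mathbb E_{z\sim Q}|\ell_z(h)-\ell_z(g)|.$$

Then $D_Q$ is a pseudometric and $|L_Q(h)-L_Q(g)|\le D_Q(h,g)$. The learner receives $S=(z_1,\dots,z_n)\sim P^n$ for an unknown $P$. In subscripts, we identify $S$ with its empirical distribution.

**Definition 1.** Let $\alpha,\beta,\rho\in(0,1)$. An algorithm $\mathcal A$ with random seed $r$ is *$(\alpha,\beta)$-accurate* on $P$ if $\mathbb P(\mathrm{gap}_P(\mathcal A(S;r))>\alpha)\le\beta$. It is *$\rho$-replicable* on $P$ if $\mathbb P(\mathcal A(S;r)\ne\mathcal A(S';r))\le\rho$ for independent $S,S'\sim P^n$.

Both algorithms end with correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2007). This is a map $\mathrm{CS}$ such that $\mathrm{CS}(p;r)$ has law $p$ for every distribution $p$ on $H$, and

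$$\mathbb P_r\big(\mathrm{CS}(p;r)\ne \mathrm{CS}(q;r)\big)\le\|p-q\|_1. \tag{1}$$

### 2.3 Complexity of the Losses

Each algorithm uses one of the following assumptions.

**Assumption 1 (Covering).** There is $v\ge1$ such that, for every $Q$ and $\tau\in(0,1]$, the set $H$ can be partitioned into at most $(60/\tau)^v$ cells of $D_Q$-diameter at most $\tau$.

**Remark 1.** In a binary class of VC dimension $v\ge 1$, every $\tau$-separated set in $L_1(Q)$ has size at most $e(v+1)(2e/\tau)^v$ (Haussler, 1995). Applying this at scale $\tau/2$ gives Assumption 1 for the zero-one loss, since $e(v+1)\le(2e)^v$ and $8e^2<60$.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A sequence of examples is *predictable* if $z_j$ is a function of $\varepsilon_1,\dots,\varepsilon_{j-1}$. For such a sequence, write $X_T=\sum_{j\le T}\varepsilon_j\ell_{z_j}$. The sequential Rademacher complexity (Rakhlin et al., 2015) is $R_T=\sup\mathbb E\max X_T$, where the supremum is over predictable sequences.

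**Assumption 2 (Online complexity).** There is $d\ge1$ such that $R_T\le\sqrt{dT}$ for $1\le T\le n^2$.

**Remark 2.** Assumption 2 always holds with $d=2\log|H|$. It concerns only the loss vectors. The data remain i.i.d. throughout.

## 3. Density-Normalized Exponential Weights (`DN-EW`)

### 3.1 `DN-EW` Algorithm

For a distribution $Q$ and $\lambda,\kappa>0$, define

$$K_{Q,\kappa}(h)=\sum_{g\in H}e^{-\kappa D_Q(h,g)},\qquad w_{Q,\lambda,\kappa}(h)=\frac{e^{-\lambda L_Q(h)}}{K_{Q,\kappa}(h)}.$$

Let $W_Q(\lambda,\kappa)=\sum_h w_{Q,\lambda,\kappa}(h)$ and $p_{Q,\lambda,\kappa}=w_{Q,\lambda,\kappa}/W_Q(\lambda,\kappa)$.

After division by $K_{Q,\kappa}$, a tight cluster weighs at most about as much as one isolated hypothesis. The inverse temperature $\lambda$ therefore only has to overcome the number of clusters. We set

$$\kappa_0=\frac{8\log(e|H|)}{\alpha},\qquad t=1+v\log(60e^3\kappa_0)+\log\frac2\beta,\qquad \lambda=\frac{8t}{\alpha}. \tag{2}$$

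> **Algorithm 1: `DN-EW`**
>
> **Input:** sample $S$ and the parameters in (2).
> 1. Using the shared seed, draw $U$ uniformly from $[0,1]$ and set $\kappa=\kappa_0e^{1+U}$.
> 2. Compute $p_{S,\lambda,\kappa}$.
> 3. Return $\mathrm{CS}(p_{S,\lambda,\kappa};r)$, where $r$ is an independent part of the seed.

### 3.2 Sample Complexity of `DN-EW`

**Theorem 1.** *Suppose Assumption 1 holds. Let $\bar L\in[0,1]$ and*

$$n\ge\frac{C}{\rho^2}\left(\frac{t^2\bar L}{\alpha^2}+\frac{t\,(t+\log|H|)}{\alpha}\right).$$

*Then `DN-EW` is $(\alpha,\beta)$-accurate and $\rho$-replicable on every $P$ with $L_P^*\le\bar L$.*

**Discussion of Theorem 1.** The choice $\bar L=1$ covers all distributions, and $\bar L=0$ covers the realizable case. Since $t=\tilde O(v)$, these give the bounds stated in Section 1. For Boolean halfspaces, the agnostic bound improves from $\tilde O(D^4/(\alpha^2\rho^2))$ to $\tilde O((D^2/\alpha^2+D^3/\alpha)/\rho^2)$.

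If $\alpha\le v/\log|H|$ and $\beta$ is constant, the bound becomes

$$O\!\left(\frac{v^2\log^2(2v/\alpha)}{\alpha^2\rho^2}\right).$$

Theorem 3 shows that this is optimal for every class, up to the squared logarithm.

**Remark 3.** At a fixed accuracy, some dependence on $H$ beyond $v$ is unavoidable. Replicable learners yield private learners (Ghazi et al., 2021; Bun et al., 2023), and the private sample complexity of thresholds grows with the domain (Alon et al., 2019). Theorem 1 moves this dependence to a term of lower order in $1/\alpha$, apart from $\log\log|H|$ factors.

### 3.3 Proof Sketch of Theorem 1

We state the key lemmas here and give full proofs in Appendix A. The first shows that the logarithm of the total weight lies in an interval of length $3t$.

**Lemma 1.** *For every $Q$, $\lambda'\in(0,\lambda]$ and $\kappa\in[\kappa_0,e^3\kappa_0]$,*

$$e^{-2t}\le e^{\lambda'L_Q^*}\,W_Q(\lambda',\kappa)\le e^{t}.$$

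*Moreover, $h\sim p_{Q,\lambda',\kappa}$ satisfies $\mathbb P(\mathrm{gap}_Q(h)>s)\le e^{3t-\lambda's}$ for $s\ge 0$, and $\mathbb E\,\mathrm{gap}_Q(h)\le4t/\lambda'$.*

The second shows that sampling error acts like a small change of parameters. Put $\zeta=(\lambda+e^2\kappa_0)/n$, which is at most $1$ under the hypothesis of Theorem 1. Put also $\kappa_\pm=\kappa e^{\pm\zeta}$ and $\lambda_-=\lambda-\lambda^2/(2n)$.

**Lemma 2.** *For fixed $\kappa\le e^2\kappa_0$ and every $h$,*

$$\mathbb E_S\log w_{S,\lambda,\kappa}(h)\ge\log w_{P,\lambda,\kappa_-}(h),\qquad \mathbb E_S\,w_{S,\lambda,\kappa}(h)\le w_{P,\lambda_-,\kappa_+}(h).$$

The total weight is monotone in $\kappa$. By Lemma 1, it changes little on average over a short random interval. This gives the stability bound.

**Lemma 3.** *If $\zeta\le1$, then*

$$\mathbb E_{U,S}\,\mathrm{KL}\big(p_{P,\lambda,\kappa_-}\,\big\|\,p_{S,\lambda,\kappa}\big)\le\frac{\lambda^2(L_P^*+\alpha)}{2n}+6t\zeta.$$

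Replicability then follows from Pinsker's inequality and (1).

## 4. Optimistically Perturbed Exponential Weights (`OP-EW`)

### 4.1 Challenges in Combinatorial Selection

Let $H$ be any family of $k$-subsets of $\{1,\dots,N\}$. An example is a vector $z\in[0,1]^N$ whose coordinates may be dependent, and

$$\ell_z(h)=\frac1k\sum_{j\in h}z_j. \tag{3}$$

Distinct sets can be at distance $\Omega(1/k)$ from one another, which exceeds the width $1/\kappa_0$ used by `DN-EW`. Theorem 1 can therefore remain quadratic in $k$. On the other hand, the online complexity of (3) is only logarithmic in $N/k$. To use this fact, we need a distribution on $H$ that has both stable expected losses and stable probabilities. Smoothing the maximum provides the first property, and a small amount of entropy converts it into the second.

### 4.2 `OP-EW` Algorithm

Set

$$m=\left\lfloor\frac{\alpha^2n^2}{256d}\right\rfloor,\qquad\gamma=\sqrt{d/m},\qquad b=\frac{\alpha n}{16\log|H|}.$$

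For a score vector $F\in\mathbb R^H$, define

$$\Phi(F)=\sup\ \mathbb E\big[\max(F+X_\tau)-\gamma\tau\big].$$

The supremum is over predictable sequences and bounded stopping times $\tau\ge0$. Thus $\Phi(F)$ is the most optimistic value obtainable by randomly perturbing the scores, at price $\gamma$ per perturbation. Next define

$$\Psi(F)=\min_{G\in\mathbb R^H}\Big\{\Phi(F-G)+b\log\sum_he^{G(h)/b}\Big\},\qquad p_F(h)\propto e^{G_F(h)/b}, \tag{4}$$

where $G_F$ is a minimizer. Write $F_Q=-nL_Q$. Finally, let $\chi$ equal $1$ on $[0,\alpha/4]$, equal $0$ on $[\alpha/2,\infty)$, and be linear in between.

> **Algorithm 2: `OP-EW`**
>
> **Input:** sample $S$ and parameters $\alpha,d$.
> 1. Compute $p_{F_S}$ from (4).
> 2. Set $q_S(h)=p_{F_S}(h)\,\chi(\mathrm{gap}_S(h))$ and $\bar q_S=q_S/\|q_S\|_1$.
> 3. Return $\mathrm{CS}(\bar q_S;r)$.

The normalization is valid because $p_{F_S}$ gives positive mass to an empirical minimizer.

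### 4.3 Sample Complexity of `OP-EW`

**Theorem 2.** *Suppose Assumption 2 holds and*

$$n\ge C\left(\frac{d\log|H|}{\alpha^2\rho^2}+\frac{\log(1/\beta)}{\alpha^2}\right).$$

*Then `OP-EW` is $(\alpha,\beta)$-accurate and $\rho$-replicable on every $P$.*

**Corollary 1.** *For every family of $k$-sets with losses (3), it suffices that*

$$n\ge C\left(\frac{k\log^2(eN/k)}{\alpha^2\rho^2}+\frac{\log(1/\beta)}{\alpha^2}\right).$$

**Discussion of Theorem 2.** With $d=2\log|H|$, the theorem recovers the general finite-class bound without extra logarithmic factors. Corollary 1 saves a factor of $k$ over that bound and uses no property of the constraints. For perfect matchings in a $k\times k$ bipartite graph, both earlier bounds in Table 1 are at least quadratic in $k$, whereas ours is of order $k\log^2k$.

### 4.4 Proof Sketch of Theorem 2

Optimality of the perturbation makes $\Phi$ smooth in the direction of every loss vector.

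**Lemma 4.** *The function $\Phi$ is convex, and $\Phi(F+a\mathbf 1)=\Phi(F)+a$ for $a\in\mathbb R$. For all $F$ and $z$,*

$$\max F\le\Phi(F)\le\max F+\sqrt{dm},\qquad \Phi(F+\ell_z)+\Phi(F-\ell_z)\le2\Phi(F)+2\gamma.$$

**Lemma 5.** *The distribution $p_F$ is well defined and continuous in $F$. It satisfies:*

1. $\langle p_F,F\rangle\ge\max F-\alpha n/8$;
2. $b\,\mathrm J(p_F,p_{F'})\le\langle p_F-p_{F'},F-F'\rangle$;
3. $|\langle p_{F\pm\ell_z}-p_F,\ell_{z'}\rangle|\le8\gamma$ *for all $z,z'$.*

Part 2 bounds a divergence by a generalization gap, and part 3 bounds that gap. The factor $\log|H|$ enters only once, through $b$.

**Lemma 6.** *If $m\ge1$, then $\mathbb E_S\,\mathrm J(p_{F_S},p_{F_P})\le6000\,d\log|H|/(\alpha^2n)$.*

The cutoff $\chi$ provides high-probability accuracy while preserving stability. Full proofs are in Appendix B.

## 5. Lower Bounds

**Theorem 3.** *Let $\alpha,\beta,\rho\in(0,c]$. Suppose an algorithm is $(\alpha,\beta)$-accurate and $\rho$-replicable on every $P$ with $n$ examples.*

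*(a) If it learns a binary class of VC dimension $v\ge1$ under the zero-one loss, then $n\ge cv^2/(\alpha^2\rho^2)$. This holds even if it may output classifiers outside the class.*

*(b) If it selects from all $k$-subsets of $N\ge2k$ items under (3), then $n\ge ck\log^2(eN/k)/(\alpha^2\rho^2)$.*

**Discussion of Theorem 3.** A nearly quadratic dependence on $v$ was shown by Bun et al. (2023). Lower bounds for top-$k$ selection appear in arXiv:2612.46744. We include Theorem 3 to establish tightness in all parameters simultaneously, and do not claim the dependence on $v$, $k$ or $N$ as new. The proof, in Appendix C, follows the isoperimetric view of Hopkins et al. (2024).

## 6. Conclusion

We gave two replicable learners whose sample complexity is essentially linear in $\log|H|$. `DN-EW` determines the high-accuracy rate of every finite binary class up to logarithmic factors. `OP-EW` determines the minimax rate of combinatorial selection up to a constant.

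Two questions remain. We have not shown that the lower-order term $v\log|H|/\alpha$ is necessary. Also, our guarantees are statistical: the weights of `DN-EW` take $O(n|H|^2)$ arithmetic operations to compute, and we give no efficient implementation of `OP-EW`.

# Appendix

## A. Sample Complexity Bound for `DN-EW`

### A.1 Proof of Lemma 1

We drop the subscript $Q$. Partition $H$ into $M\le(60\kappa)^v\le e^{t-1}$ cells of diameter at most $1/\kappa$. Let $A(h)$ be the cell containing $h$, so that $\sum_h1/|A(h)|=M$. Since $K_\kappa(h)\ge|A(h)|/e$,

$$\sum_h\frac1{K_\kappa(h)}\le eM\le e^t. \tag{5}$$

This gives the upper bound on $W$.

For the lower bound, choose $h_0$ to maximize $\log|A(h)|-\kappa L(h)$. Comparing with a minimizer of $L$ gives $L(h_0)\le L^*+(\log|H|)/\kappa$. Comparing with any $g$ gives

$$\log\frac{|A(g)|}{|A(h_0)|}\le\kappa\big(L(g)-L(h_0)\big)\le\kappa D(h_0,g).$$

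Hence

$$K_\kappa(h_0)\le\sum_g\frac{|A(h_0)|}{|A(g)|}=M|A(h_0)|.$$

Every $h\in A(h_0)$ satisfies $K_\kappa(h)\le eK_\kappa(h_0)$ and $L(h)\le L^*+\log(e|H|)/\kappa$. By (2), $\lambda'\log(e|H|)/\kappa\le t$. Summing over $A(h_0)$ therefore gives

$$W(\lambda',\kappa)\ge\frac{e^{-\lambda'L^*-t}}{eM}\ge e^{-\lambda'L^*-2t}.$$

By (5), the hypotheses with gap greater than $s$ have total weight at most $e^{t-\lambda'(L^*+s)}$. Dividing by $W$ proves the tail bound. Integrating it gives $\mathbb E\,\mathrm{gap}(h)\le(3t+1)/\lambda'\le4t/\lambda'$. ∎

### A.2 Proof of Lemma 2

We use the inequality $e^{ay}\le1+(e^a-1)y$, valid for $a\in\mathbb R$ and $y\in[0,1]$.

**First inequality.** By independence and $1-e^{-a}\ge ae^{-a}$,

$$\mathbb E\,e^{-\kappa D_S(h,g)}\le\exp\big(-n(1-e^{-\kappa/n})D_P(h,g)\big)\le e^{-\kappa_-D_P(h,g)}.$$

Summing over $g$ and applying Jensen's inequality gives $\mathbb E\log K_{S,\kappa}(h)\le\log K_{P,\kappa_-}(h)$. Since $\mathbb EL_S(h)=L_P(h)$, the claim follows.

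**Second inequality.** Fix $h$, and define

$$\pi(g)=\frac{e^{-\kappa_+D_P(h,g)}}{K_{P,\kappa_+}(h)},\qquad Y_z=\sum_g\pi(g)\,|\ell_z(h)-\ell_z(g)|,\qquad y=\mathbb E_{z\sim P}Y_z.$$

Note that $Y_z\in[0,1]$ and that $\pi$ does not depend on $S$. Jensen's inequality gives

$$\frac{K_{S,\kappa}(h)}{K_{P,\kappa_+}(h)}=\mathbb E_{g\sim\pi}\,e^{\kappa_+D_P(h,g)-\kappa D_S(h,g)}\ge\exp\Big(\kappa_+y-\frac\kappa n\sum_iY_{z_i}\Big).$$

Consequently,

$$\mathbb E\,w_{S,\lambda,\kappa}(h)\le\frac{e^{-\kappa_+y}}{K_{P,\kappa_+}(h)}\Big(\mathbb E_z\big[e^{-\lambda\ell_z(h)/n}\,e^{\kappa Y_z/n}\big]\Big)^n. \tag{6}$$

Let $u=\mathbb E_z\,e^{-\lambda\ell_z(h)/n}$, so that $u\ge e^{-\lambda/n}$. Using $e^a-1\le ae^a$, the inner expectation in (6) is at most

$$u+(e^{\kappa/n}-1)y\le u\Big(1+\frac\kappa n\,e^{(\lambda+\kappa)/n}\,y\Big)\le u\,e^{\kappa_+y/n}.$$

Also $u^n\le\exp(-n(1-e^{-\lambda/n})L_P(h))\le e^{-\lambda_-L_P(h)}$, because $1-e^{-a}\ge a-a^2/2$ for $a\ge0$. Substituting both bounds into (6) proves the claim. ∎

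### A.3 Proof of Lemma 3

Fix $U$. Since $\zeta\le1$, we have $\kappa_\pm\in[\kappa_0,e^3\kappa_0]$ and $\lambda_-\ge\lambda/2$. The divergence equals

$$\sum_hp_{P,\lambda,\kappa_-}(h)\log\frac{w_{P,\lambda,\kappa_-}(h)}{w_{S,\lambda,\kappa}(h)}+\log\frac{W_S(\lambda,\kappa)}{W_P(\lambda,\kappa_-)}.$$

By Lemma 2, the first term has nonpositive expectation over $S$. By Jensen's inequality and Lemma 2, the expectation of the second is at most

$$\underbrace{\log\frac{W_P(\lambda_-,\kappa_+)}{W_P(\lambda,\kappa_+)}}_{I_1}+\underbrace{\log\frac{W_P(\lambda,\kappa_+)}{W_P(\lambda,\kappa_-)}}_{I_2}.$$

**Bounding $I_1$.** Let $h\sim p_{P,\lambda_-,\kappa_+}$. By Jensen's inequality and Lemma 1,

$$I_1=-\log\mathbb E\,e^{-(\lambda-\lambda_-)L_P(h)}\le\frac{\lambda^2}{2n}\Big(L_P^*+\frac{4t}{\lambda_-}\Big)\le\frac{\lambda^2}{2n}(L_P^*+\alpha).$$

**Bounding $I_2$.** The function $\psi(x)=\log W_P(\lambda,\kappa_0e^x)$ is nondecreasing, and Lemma 1 gives $\psi(3)-\psi(0)\le3t$. Therefore

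$$\mathbb E_UI_2=\int_1^2\big(\psi(x+\zeta)-\psi(x-\zeta)\big)\,dx=\int_{2-\zeta}^{2+\zeta}\psi-\int_{1-\zeta}^{1+\zeta}\psi\le6t\zeta.\qquad∎$$

### A.4 Proof of Theorem 1

**Replicability.** Substituting (2) into Lemma 3 bounds the expected divergence by

$$\frac1n\left(\frac{32t^2\bar L}{\alpha^2}+\frac{80t^2+48e^2\,t\log(e|H|)}{\alpha}\right).$$

This is at most $\rho^2/8$ when $C$ is large enough. Both runs share $U$, and hence share $p_{P,\lambda,\kappa_-}$. By (1), the triangle inequality, Pinsker's inequality and Jensen's inequality, they disagree with probability at most

$$2\,\mathbb E\|p_{S,\lambda,\kappa}-p_{P,\lambda,\kappa_-}\|_1\le2\sqrt{2\cdot\rho^2/8}=\rho.$$

**Accuracy.** By Lemma 1 with $Q=S$, the output has empirical gap above $\alpha/2$ with probability at most $e^{-t}\le\beta/2$.

Partition $H$ into at most $(960/\alpha)^v\le e^t$ cells of $D_P$-diameter at most $\alpha/16$. Fix a representative of each cell, and let $h^*$ minimize $L_P$. Consider the following events:

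1. Every $h$ is within $D_S$-distance $\alpha/8$ of its representative.
2. $L_S(h^*)\le L_P^*+\alpha/8$.
3. Every representative $g$ with $L_P(g)\ge L_P^*+15\alpha/16$ has $L_S(g)>L_P^*+3\alpha/4$.

By Chernoff bounds and a union bound, all three hold except with probability

$$|H|e^{-n\alpha/48}+(e^t+1)\exp\Big(-\frac{cn\alpha^2}{L_P^*+\alpha}\Big).$$

For $C$ large enough, this is at most $e^{-t}\le\beta/2$. On these events, $\mathrm{gap}_P(h)>\alpha$ implies

$$L_S(h)>L_P^*+5\alpha/8\ge L_S(h^*)+\alpha/2.$$

Thus every hypothesis with empirical gap at most $\alpha/2$ is $\alpha$-optimal. ∎

## B. Sample Complexity Bound for `OP-EW`

### B.1 Proof of Lemma 4

As a supremum of convex functions, $\Phi$ is convex. The translation identity is immediate, and $\tau=0$ gives $\Phi(F)\ge\max F$.

For the upper bound, fix a predictable sequence and a bounded stopping time $\tau$. Put $\tau'=m\lceil\tau/m\rceil$. The process $\max X_j$ is a submartingale, so

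$$\mathbb E\max X_\tau\le\mathbb E\max X_{\tau'}\le\sum_{j\ge0}\mathbb E\Big[\mathbf 1\{\tau>jm\}\max\big(X_{(j+1)m}-X_{jm}\big)\Big].$$

The event $\{\tau>jm\}$ depends only on the first $jm$ signs. Given those signs, the block maximum has expectation at most $R_m\le\sqrt{dm}$, since $m\le n^2$. Hence

$$\mathbb E\max X_\tau\le\sqrt{dm}\;\mathbb E\lceil\tau/m\rceil\le\gamma\,\mathbb E\tau+\sqrt{dm}.$$

Together with $\max(F+X_\tau)\le\max F+\max X_\tau$, this proves the upper bound.

Finally, consider the strategy that first uses $z$ and then follows a nearly optimal strategy for $F+\varepsilon_1\ell_z$. It shows that

$$\Phi(F)\ge\tfrac12\Phi(F+\ell_z)+\tfrac12\Phi(F-\ell_z)-\gamma.\qquad∎$$

### B.2 Proof of Lemma 5

The objective in (4) is continuous and is unchanged when a constant is added to $G$. It is at least $\min F+\max G-\min G$. A minimizer therefore exists.

The gradient of $b\log\sum_h e^{G(h)/b}$ at $G_F$ is $p_F$, so optimality gives $p_F\in\partial\Phi(F-G_F)$. Adding the subgradient inequalities for the two terms of (4) yields

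$$\Psi(F')\ge\Psi(F)+\langle p_F,F'-F\rangle\qquad\text{for all }F'. \tag{7}$$

In particular, $\Psi$ is convex.

**Part 1.** We have $\Psi(F)\ge\max(F-G_F)+\max G_F\ge\max F$. Taking $G=0$ gives $\Psi(0)\le\sqrt{dm}+b\log|H|\le\alpha n/8$. Now apply (7) with $F'=0$.

**Part 2.** Monotonicity of $\partial\Phi$ gives

$$\langle p_F-p_{F'},F-F'\rangle\ge\langle p_F-p_{F'},G_F-G_{F'}\rangle=b\,\mathrm J(p_F,p_{F'}).$$

This holds for any choice of minimizers. It therefore also shows that $p_F$ is unique and continuous in $F$.

**Part 3.** Let $u,u'\in\{\pm\ell_z: z\text{ an example}\}$. Using $G_F$ in the definitions of $\Psi(F\pm u)$, Lemma 4 gives

$$\Psi(F+u)+\Psi(F-u)-2\Psi(F)\le2\gamma.$$

Add this inequality at $F-u$, $F$ and $F+u$ with weights $1,2,1$. The result is $\Psi(F+2u)+\Psi(F-2u)-2\Psi(F)\le8\gamma$. By (7),

$$\Psi(F+2u)\le\Psi(F)+2\langle p_F,u\rangle+8\gamma.$$

The same holds for $u'$, so convexity gives

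$$\Psi(F+u+u')\le\Psi(F)+\langle p_F,u+u'\rangle+8\gamma.$$

On the other hand, two applications of (7) give

$$\Psi(F+u+u')\ge\Psi(F)+\langle p_F,u\rangle+\langle p_{F+u},u'\rangle.$$

Hence $\langle p_{F+u}-p_F,u'\rangle\le8\gamma$. Both signs of $u'$ are allowed, which proves the claim. ∎

### B.3 Proof of Lemma 6

Let $F^{(i)}=F_S+\ell_{z_i}$, which is independent of $z_i$. Since $\mathbb EF_S=F_P$, part 2 of Lemma 5 gives

$$b\,\mathbb E\,\mathrm J(p_{F_S},p_{F_P})\le\mathbb E\langle p_{F_S},F_S-F_P\rangle=\sum_{i=1}^n\mathbb E\big\langle p_{F_S}-p_{F^{(i)}},\,L_P-\ell_{z_i}\big\rangle.$$

The vector $L_P$ is an average of loss vectors, so part 3 bounds each summand by $16\gamma$. Since $m\ge1$, we have $m\ge\alpha^2n^2/(512d)$ and thus $\gamma\le23d/(\alpha n)$. Therefore

$$\mathbb E\,\mathrm J(p_{F_S},p_{F_P})\le\frac{16\gamma n}{b}\le\frac{6000\,d\log|H|}{\alpha^2n}.\qquad∎$$

### B.4 Proof of Theorem 2

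The sample size ensures $m\ge1$. Put

$$\Delta_S=\max(L_S-L_P)+\max(L_P-L_S).$$

Then $|\mathrm{gap}_S(h)-\mathrm{gap}_P(h)|\le\Delta_S$ for all $h$. Fixed sequences are predictable, so symmetrization gives

$$\mathbb E\Delta_S\le4R_n/n\le4\sqrt{d/n}\le\alpha/4.$$

**Accuracy.** The output always has empirical gap at most $\alpha/2$. Replacing one example changes $\Delta_S$ by at most $2/n$. By McDiarmid's inequality, $\mathbb P(\Delta_S>\alpha/2)\le e^{-n\alpha^2/32}\le\beta$.

**Replicability.** Define $q_P(h)=p_{F_P}(h)\chi(\mathrm{gap}_P(h))$ and $\bar q_P=q_P/\|q_P\|_1$. By part 1 of Lemma 5, the expected population gap under $p_{F_P}$ is at most $\alpha/8$. Markov's inequality gives $\|q_P\|_1\ge1/2$. Since $\chi$ takes values in $[0,1]$ and is $(4/\alpha)$-Lipschitz,

$$\|\bar q_S-\bar q_P\|_1\le\frac{2\|q_S-q_P\|_1}{\|q_P\|_1}\le4\|p_{F_S}-p_{F_P}\|_1+\frac{16\Delta_S}{\alpha}.$$

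Pinsker's inequality gives $\|p-q\|_1^2\le\mathrm J(p,q)$. By (1) and Lemma 6, two runs disagree with probability at most

$$2\,\mathbb E\|\bar q_S-\bar q_P\|_1\le8\sqrt{\frac{6000\,d\log|H|}{\alpha^2n}}+128\sqrt{\frac d{\alpha^2n}}\le\rho.\qquad∎$$

### B.5 Proof of Corollary 1

Let $\Lambda=\log(eN/k)$, so that $\log|H|\le k\Lambda$. For a predictable sequence, put $x_j=\sum_{i\le T}\varepsilon_iz_{i,j}$. Then $\mathbb Ee^{\eta x_j}\le e^{\eta^2T/2}$ for $\eta>0$. Two applications of Jensen's inequality give

$$\mathbb E\max_{h\in H}\frac1k\sum_{j\in h}x_j\le\frac1\eta\,\mathbb E\log\Big(\frac1k\sum_{j=1}^Ne^{\eta x_j}\Big)\le\frac\Lambda\eta+\frac{\eta T}2.$$

Optimizing $\eta$ shows that $R_T\le\sqrt{2\Lambda T}$. Apply Theorem 2 with $d=2\Lambda$. ∎

## C. Proof of Theorem 3

**Instances.** Let $\mathsf N$ be the standard normal distribution function. For $\theta\in\mathbb R^N$, generate examples as follows, where all variables $g,g_j$ are independent standard normals.

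- In case (a), set $N=k=v$ and fix shattered points $x_1,\dots,x_v$. An example is $(x_j,\operatorname{sign}(\theta_j+g))$ with $j$ uniform. Record the output classifier $h$ as $u=(h(x_j))_j/k$, with labels in $\{\pm1\}$.
- In case (b), an example has coordinates $z_j=\mathbf 1\{\theta_j+g_j<0\}$. Record the output set $h$ as $u=\mathbf 1_h/k$.

In both cases, $u$ lies in a finite set $\mathcal U$ of vectors with $k$ nonzero entries, each of magnitude $1/k$. Every element of $\mathcal U$ is realized in $H$, and the loss of $u$ is

$$\frac12-\sum_ju_j\Big(\mathsf N(\theta_j)-\frac12\Big).$$

Let $\Lambda=\log(eN/k)$. Draw $\theta\sim\mathcal N(0,\sigma^2I)$ with $\sigma=s/\sqrt\Lambda$, where $s$ is chosen below. Define

$$a^*=\max_{u\in\mathcal U}\langle\theta,u\rangle,\qquad Y=\max_{|A|=k}\frac1k\sum_{j\in A}\theta_j^2.$$

Then $|\langle\theta,u\rangle|\le\sqrt Y$ for every $u\in\mathcal U$. Since $\mathbb Ee^{\theta_j^2/(4\sigma^2)}=\sqrt2$, the argument of Appendix B.5 gives

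$$\mathbb EY\le4\sigma^2\log(\sqrt2N/k)\le4s^2.$$

There is also an absolute $c_1>0$ with $\mathbb Ea^*\ge c_1s$. In case (a), $\mathbb Ea^*=\sigma\sqrt{2/\pi}$ and $\Lambda=1$. In case (b), take the largest coordinate in each of $k$ disjoint blocks of size $B=\lfloor N/k\rfloor\ge2$. Each has expectation at least $c\sigma\sqrt{\log B}$, and $\Lambda\le4\log B$. We set $s=12\alpha/c_1$.

Taylor's theorem gives $|\mathsf N(x)-\frac12-x/\sqrt{2\pi}|\le x^2/8$. Hence every $\alpha$-optimal $u$ satisfies

$$\langle\theta,u\rangle\ge a^*-3\alpha-Y. \tag{8}$$

**Output probabilities.** Let $q_u(\theta,r)$ be the probability, over the sample, of output $u$ with seed $r$. Differentiating the Gaussian density shows that its derivative in $\theta$ along a unit vector $\omega$ is $\mathbb E[\mathbf 1\{\text{output}=u\}\,\Xi]$. Here $\Xi$ is the sum over the $n$ examples of $\omega_jg$ in case (a), and of $\sum_j\omega_jg_j$ in case (b).

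We have $\mathbb E\Xi^2=\nu$, where $\nu=n/v$ in case (a) and $\nu=n$ in case (b). By Cauchy–Schwarz, $\|\nabla_\theta q_u\|_2\le\sqrt\nu$.

Fix a continuously differentiable $\varphi$ that is $0$ on $[0,1/2]$ and $1$ on $[3/4,1]$, with $0\le\varphi'\le8$. Define

$$V=\sum_{u\in\mathcal U}\varphi(q_u(\theta,r))\,\langle\theta,u\rangle.$$

At most one $u$ has $q_u>1/2$, so the sum has at most one nonzero term.

**Upper bound on $\mathbb EV$.** If $\max_uq_u\le3/4$, two runs disagree with conditional probability at least $1-\sum_uq_u^2\ge1/4$. By replicability, this event has probability at most $4\rho$ over $(\theta,r)$. Outside it, every $\varphi'(q_u)$ vanishes. Gaussian integration by parts and $\|u\|_2=1/\sqrt k$ give

$$\mathbb EV=\sigma^2\sum_u\mathbb E\big[\varphi'(q_u)\langle\nabla_\theta q_u,u\rangle\big]\le32\rho\,\sigma^2\sqrt{\nu/k}. \tag{9}$$

**Lower bound on $\mathbb EV$.** Let $\mathcal G$ be the event that some $\alpha$-optimal $u$ has $q_u>3/4$. Replicability and accuracy give $\mathbb P(\mathcal G^{\mathsf c})\le\eta:=4\rho+4\beta/3$.

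On $\mathcal G$, (8) gives $V\ge a^*-3\alpha-Y$. Off $\mathcal G$, we have $V\ge-\sqrt Y\ge a^*-2\sqrt Y$. By Cauchy–Schwarz,

$$\mathbb EV\ge c_1s-3\alpha-4s^2-4s\sqrt\eta\ge\frac{c_1s}2,$$

provided $\alpha,\beta,\rho$ are below a small absolute constant.

Combining this with (9) and $\sigma^2=s^2/\Lambda$ gives

$$\sqrt\nu\ge\frac{c_1^2\,\Lambda\sqrt k}{768\,\alpha\rho}.$$

Substituting $(\nu,k,\Lambda)=(n/v,v,1)$ proves (a), and substituting $\nu=n$ proves (b). ∎

## D. Additional Related Work

Correlated sampling from a statistically stable distribution is a standard way to obtain replicability (Ghazi et al., 2021; Bun et al., 2023). Our contribution lies in the two distributions and their analysis.

The sum $\sum_h1/K_{Q,\kappa}(h)$ is the *spread* of the scaled metric space, introduced by Willerton (2015). The shared random scale in `DN-EW` plays the role of the random thresholds of Impagliazzo et al. (2022) and Bun et al. (2023). Here the scale is averaged against a logarithmic range of order $t$, rather than $\log|H|$.

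Constructing a smooth function as a supremum over martingales goes back to Pisier (1975), and it is used in online learning by Srebro et al. (2011) and Foster et al. (2018). Abernethy et al. (2014) treat perturbation and infimal convolution as forms of smoothing. Lemma 6 uses the stability argument of Bousquet & Elisseeff (2002). For plain exponential weights, the link between generalization error and symmetrized relative entropy is an identity due to Aminian et al. (2021). Part 2 of Lemma 5 retains it as an inequality for our distribution.
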